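\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{enumerate}
\usepackage{mdframed}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\mG}{\boldsymbol{G}}
\newcommand{\mM}{\boldsymbol{M}}
\newcommand{\mQ}{\boldsymbol{Q}}
\newcommand{\mW}{\boldsymbol{W}}
\newcommand{\mX}{\boldsymbol{X}}
\newcommand{\mZ}{\boldsymbol{Z}}
\newcommand{\mId}{\mathbf{I}}

\title{\LARGE \bf A Short Steady-state and Tracking Analysis of\\ Adaptive Tensor Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

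\begin{document}

\maketitle

\begin{abstract}
Streams of matrix-valued data can be predicted by updating a regression tensor with stochastic gradient descent (SGD) over a sliding window. Qin and Chen recently determined the steady-state and tracking errors of this method, by an argument that follows the correlations between overlapping windows in detail. In this paper, we give a short, self-contained proof in which no such correlation is computed. We run the ordinary least mean squares (LMS) filter on the same data and subtract its moving average from the SGD iterate. The noise and the drift cancel in the resulting recursion, and the newest input of each window is enough to make it contract. The error of LMS then follows from three scalar recursions. We obtain the same leading terms and remainders under the same assumptions, for a larger range of step sizes that does not depend on the window length.
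\end{abstract}

\section{Introduction}
\label{sec:intro}

Ionospheric maps, traffic flows and many other measurements arrive as a stream of matrices whose relation to the available covariates changes over time. For such data, Qin and Chen~\cite{qin2026} proposed the adaptive Tensor-on-Matrix (ToM) regression model, in which every new observation triggers one step of stochastic gradient descent (SGD) on the most recent $d_4$ samples. Their main result on this algorithm expresses its long-run mean squared error as a noise term plus a drift term, up to a remainder of higher order~\cite[Theorem~2]{qin2026}. The case without drift is~\cite[Theorem~1]{qin2026}.

For $d_4=1$, the algorithm is the least mean squares (LMS) filter. Its trade-off between noise and drift goes back to Widrow et al.~\cite{widrow1976}, and is now usually derived from an energy balance~\cite{yousef2001,sayed2008}. Energy arguments have also been applied to data-reusing filters~\cite{shin2005}. Beyond these filters, tracking results are available for dependent regressors~\cite{guo1994,guo1995}, for mean-square contractive learning rules~\cite{vlaski2020} and for LMS with momentum~\cite{jin2026}.

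For $d_4>1$, the windows overlap, and the iterate is no longer independent of the samples that update it. The only earlier proof of the above theorems that we know, that of~\cite[Appendices~A and~B]{qin2026}, resolves this with four propositions and two lemmas. It replaces the input outer products by their mean, solves the averaged recursion through the autocovariances of the windowed noise and drift, controls the averaging error by a martingale decomposition and an induction, and expands the resulting double sums. Yet the window length is absent from the leading terms that come out, which suggests the following question.

\medskip
\begin{mdframed}[linewidth=0.3pt]
\centering {\bf Question}: Can the window be removed before any error is computed?
\end{mdframed}
\medskip

We show that it can. The contributions are the following.
\begin{itemize}
\item \emph{Reduction to a window of length one.} The moving average of the LMS iterates receives every response with exactly the same weight as the SGD iterate. From this, we deduce that SGD stays within a constant number of LMS step lengths of LMS (Proposition~\ref{prop:compare}). The proof uses neither the noise model nor the drift model.
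\item \emph{Steady-state and tracking errors.} Together with a classical moment calculation for LMS (Proposition~\ref{prop:lms}), this proves both theorems at once. The admissible step sizes become $\mu\le1/(2b_a)$, where $b_a$ bounds the squared norm of the inputs. This range is at least $32$ times as long as that of~\cite{qin2026}.
\end{itemize}

Several of the ideas have precedents. The closest is the work of Yuan, Ying and Sayed~\cite{yuan2016}, who compare momentum SGD with plain SGD run on the same data. Moving averages of iterates are a known way to represent momentum~\cite{sebbouh2021}, and auxiliary sequences are a standard tool for delayed gradients~\cite{mania2017,mishchenko2022}. Our contraction estimate is a one-step instance of the conditional excitation principle of Guo~\cite{guo1994}. What we add is the moving-average comparison for overlapping windows and the proof that results from it. No result of the cited papers is used in the proofs.

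{\bf Notation}: Tensors, matrices and vectors are written as $\calX$, $\mX$ and $\va$, respectively. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$, and $\|\mZ\|_{L_2}=(\E[\|\mZ\|_F^2])^{1/2}$ for a random matrix $\mZ$. The symbol $o(1)$ stands for a deterministic sequence that tends to zero as $i\to\infty$ with all parameters fixed.

\section{Adaptive Tensor-on-Matrix Regression Model}
\label{sec:model}

We recall the setting of~\cite{qin2026}. As in the proofs there, we identify a tensor $\calX\in\R^{d_1\times d_2\times d_3}$ with the matrix $\mX\in\R^{d_1d_2\times d_3}$ whose rows are its mode-3 fibers, which preserves the Frobenius norm. After vectorization, the response at time $j\ge-d_4+1$ is
\begin{equation}
\label{eq:model}
\vy_j=\mX_j^\star\va_j+\ve_j\in\R^{d_1d_2},
\end{equation}
with input $\va_j\in\R^{d_3}$, noise $\ve_j$ and regression tensor $\calX_j^\star$. Starting from a deterministic $\mX_0$, SGD with step size $\mu$ and window length $d_4$ is
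\begin{equation}
\label{eq:sgd}
\mX_{i+1}=\mX_i+\frac{\mu}{d_4}\sum_{k=0}^{d_4-1}(\vy_{i-k}-\mX_i\va_{i-k})\va_{i-k}^\top,\qquad i\ge0 .
\end{equation}

\subsection{Steady-state Performance}

The assumptions are those of~\cite{qin2026}, with the same numbering.
\begin{enumerate}[(i)]
\item \emph{Inputs.} The $\va_j$ are independent and identically distributed (i.i.d.) and centered, and $\E[\va_j\va_j^\top]=\sigma_a^2\mId$ with $\sigma_a>0$.
\item \emph{Noise.} The entries of all the $\ve_j$ form a centered i.i.d.\ family of variance $\sigma_e^2$, independent of the inputs.
\item \emph{Static regression tensor.} One fixed tensor $\calX_j^\star=\calX^\star$ generates all responses.
\item \emph{Bounded inputs.} Almost surely, $\|\va_j\|_2^2\le b_a$.
\end{enumerate}
Throughout, we abbreviate
\begin{equation}
D=d_1d_2d_3,\qquad \nu=\mu\sigma_a^2,\qquad \kappa=b_a/\sigma_a^2 .
\end{equation}
Since $d_3\sigma_a^2=\E[\|\va_j\|_2^2]\le b_a$, we have $\kappa\ge1$. Hence, $\mu\le1/(2b_a)$ implies $\nu\le\kappa\nu\le\frac12$.

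\begin{theorem}[Steady-state error]
\label{thm:static}
Suppose that (i)--(iv) hold, $d_4\ge1$ and $0<\mu\le1/(2b_a)$. Then, with $C'=16\kappa^2d_4^4D\sigma_a\sigma_e^2$,
\begin{equation}
\label{eq:static}
\limsup_{i\to\infty}\bigg|\E[\|\calX_i-\calX^\star\|_F^2]-\frac{\mu D\sigma_e^2}{2}\bigg|\le C'\mu^{3/2}.
\end{equation}
\end{theorem}

See Appendix~\ref{app:theorems} for the proof. Theorem~\ref{thm:static} contains~\cite[Theorem~1]{qin2026}, which asserts \eqref{eq:static} with some constant independent of $\mu$ for
\[
0<\mu\le\mu_0=\min\Big\{\frac{1}{2d_4\sigma_a^2},\ \frac{1}{64b_a},\ \frac{\sigma_a^2}{2d_4b_a^2}\Big\}.
\]

\subsection{Tracking Ability}

For a drifting system, (iii) gives way to the first-order autoregressive model
\begin{equation}
\label{eq:ar}
\mX_{i+1}^\star=(1-\lambda)\mX_i^\star+\lambda\mQ_{i+1},\qquad i\ge0 .
\end{equation}
The entries of all the $\mQ_i$ are i.i.d.\ and centered with variance $\sigma_q^2$; they are Gaussian in~\cite{qin2026}, but we do not need this. The initial values $\mX^\star_{-d_4+1},\dots,\mX_0^\star$ are square integrable. The initial values, $\{\mQ_i\}$, $\{\va_j\}$ and $\{\ve_j\}$ are four mutually independent families. We allow $0\le\lambda<1$, so that (iii) is included as $\lambda=0$.

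\begin{theorem}[Steady-state tracking error]
\label{thm:tracking}
Suppose that (i), (ii), (iv) and \eqref{eq:ar} hold, $d_4\ge1$ and $0<\mu\le1/(2b_a)$. Then, with $C''=16\kappa^2d_4^4D\sigma_a\max\{\sigma_e^2,\sigma_a^{-2}\}$,
\begin{equation}
\label{eq:tracking}
\limsup_{i\to\infty}\bigg|\E[\|\calX_i-\calX_i^\star\|_F^2]-\frac{\mu D\sigma_e^2}{2}-\frac{D\lambda^2\sigma_q^2}{2(\lambda+\mu\sigma_a^2)}\bigg|\le C''\sqrt{\mu}\Big(\mu+\frac{\lambda^2\sigma_q^2}{\mu}\Big).
\end{equation}
\end{theorem}

Appendix~\ref{app:theorems} proves this theorem as well. Since $C''$ involves none of $\mu$, $\lambda$ and $\sigma_q$, and $\mu_0<1/(2b_a)$, it contains~\cite[Theorem~2]{qin2026}.

\section{Reduction of Adaptive ToM Regression to the LMS Filter}
\label{sec:reduction}

In this section and in the appendices, the hypotheses of Theorem~\ref{thm:tracking} are in force. We run the LMS filter on the same data,
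\begin{equation}
\label{eq:lms}
\mW_0=\mX_0,\qquad \mW_{i+1}=\mW_i+\mG_i,\qquad \mG_i=\mu(\vy_i-\mW_i\va_i)\va_i^\top,
\end{equation}
and denote its long-run step length by $\delta=\limsup_{i\to\infty}\|\mG_i\|_{L_2}$.

\begin{proposition}[Distance between SGD and LMS]
\label{prop:compare}
If $\delta<\infty$, then
\begin{equation}
\limsup_{i\to\infty}\|\mX_i-\mW_i\|_{L_2}\le\kappa d_4^2\,\delta .
\end{equation}
\end{proposition}

See Appendix~\ref{app:compare} for the proof. As noted in~\cite{qin2026}, SGD gives each sample a total weight $\mu$, spread over $d_4$ updates. LMS applies the same weight in one update, and averaging $d_4$ consecutive LMS iterates spreads it in exactly the same way as SGD. This is why we compare $\mX_i$ with that average first. Proposition~\ref{prop:compare} is the only place where the overlap is analyzed.

\begin{proposition}[Error and step length of LMS]
\label{prop:lms}
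Let $u_i=\E[\|\mW_i-\mX_i^\star\|_F^2]$ and
\begin{equation}
\label{eq:J}
p=\lambda+\nu-\lambda\nu,\qquad \gamma=\frac{D\lambda^2\sigma_q^2}{(2-\lambda)p},\qquad J=\frac{\mu D\sigma_e^2}{2}+\gamma .
\end{equation}
Then
\begin{equation}
J\le\liminf_{i\to\infty}u_i\le\limsup_{i\to\infty}u_i\le(1+\kappa\nu)J,\qquad \delta\le2\sqrt{\nu J}.
\end{equation}
\end{proposition}

This is a calculation of classical type~\cite{widrow1976,sayed2008}, which we carry out in full in Appendix~\ref{app:lms}. It says that the LMS error has size $\sqrt J$, while an LMS step is smaller by a factor of order $\sqrt\nu$. By Proposition~\ref{prop:compare}, the SGD error is therefore $\sqrt J$ up to a relative error of order $\sqrt\nu$, which is the content of both theorems.

\begin{remark}[Size of the remainder]
The proof yields the relative bound \eqref{eq:relative}, which is uniform in $\lambda\in[0,1)$. Thus, $J$ describes the error for small $\mu$ even when the drift is fast. On the other hand, our constants are crude in $d_4$. The theorems of~\cite{qin2026} leave this dependence unspecified, but their longer proof gives a milder one.
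\end{remark}

\section{Conclusion}

We derived the steady-state and tracking errors of adaptive ToM regression by comparing SGD with a moving average of LMS. The argument needs no averaged recursion, no autocovariance of the windows and no condition linking the step size to the window length. The fixed-window recovery bounds of~\cite[Section~3]{qin2026} concern a different estimator and are logically separate, and we have not revisited them. We leave open the best dependence of the remainder on $d_4$.

\appendix

\section{Proof of Proposition~\ref{prop:compare}}
\label{app:compare}

\paragraph{Setting and notation.}
For $i\ge0$, let $\calF_i$ be the $\sigma$-field generated by $\{\mX_j^\star\}_{j\le i}$ and $\{\va_j,\ve_j\}_{j<i}$. The iterates $\mX_i$ and $\mW_0,\dots,\mW_i$ are $\calF_i$-measurable, and they are square integrable by (iv). Moreover, $\calF_i$, $\va_i$, $\ve_i$ and $\mQ_{i+1}$ are mutually independent. In particular, by (i),
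\begin{equation}
\label{eq:fresh}
\E[\|\mZ\va_i\|_2^2]=\sigma_a^2\|\mZ\|_{L_2}^2\qquad\text{for every $\calF_i$-measurable matrix $\mZ$.}
\end{equation}
We also use that, for a real sequence $\{x_i\}$ and constants $f\in\R$ and $0<\alpha\le1$,
\begin{equation}
\label{eq:fact}
x_{i+1}\le(1-\alpha)x_i+f+o(1)\quad\Longrightarrow\quad\limsup_{i\to\infty}x_i\le f/\alpha .
\end{equation}
Indeed, for every $f'>f$, the positive part of $x_i-f'/\alpha$ eventually contracts by the factor $1-\alpha$ at each step. If the hypothesis holds with equality, then applying \eqref{eq:fact} also to $-x_i$ gives $x_i\to f/\alpha$.

\paragraph{Step 1: cancellation of the responses.}
For $i\ge d_4-1$, let
\[
\mM_i=\frac1{d_4}\sum_{k=0}^{d_4-1}\mW_{i-k},\qquad \mZ_i=\mX_i-\mM_i .
\]
Averaging \eqref{eq:lms} over the window gives
\[
\mM_{i+1}=\mM_i+\frac{\mu}{d_4}\sum_{k=0}^{d_4-1}(\vy_{i-k}-\mW_{i-k}\va_{i-k})\va_{i-k}^\top .
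\]
When we subtract this from \eqref{eq:sgd}, every $\vy_{i-k}$ cancels. Substituting $\mX_i=\mZ_i+\mM_i$, we are left with
\begin{equation}
\label{eq:Z}
\mZ_{i+1}=\frac1{d_4}\sum_{k=0}^{d_4-1}\mZ_i(\mId-\mu\va_{i-k}\va_{i-k}^\top)+\frac{\mu}{d_4}\sum_{k=0}^{d_4-1}(\mW_{i-k}-\mM_i)\va_{i-k}\va_{i-k}^\top .
\end{equation}

\paragraph{Step 2: contraction.}
For any matrix $\mZ$ and any vector $\va$ with $\mu\|\va\|_2^2\le1$,
\[
\|\mZ(\mId-\mu\va\va^\top)\|_F^2=\|\mZ\|_F^2-\mu(2-\mu\|\va\|_2^2)\|\mZ\va\|_2^2\le\|\mZ\|_F^2-\mu\|\mZ\va\|_2^2 .
\]
Hence, each summand of the first sum in \eqref{eq:Z} has $L_2$ norm at most $\|\mZ_i\|_{L_2}$, however $\mZ_i$ depends on $\va_{i-k}$. For $k=0$, \eqref{eq:fresh} improves this to $\sqrt{1-\nu}\,\|\mZ_i\|_{L_2}\le(1-\frac\nu2)\|\mZ_i\|_{L_2}$. Using the triangle inequality, and (iv) for the second sum, we obtain
\begin{equation}
\label{eq:contract}
\|\mZ_{i+1}\|_{L_2}\le\Big(1-\frac{\nu}{2d_4}\Big)\|\mZ_i\|_{L_2}+\kappa\nu\rho_i,\qquad \rho_i=\max_{0\le k<d_4}\|\mW_{i-k}-\mM_i\|_{L_2}.
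\end{equation}

\paragraph{Step 3: conclusion.}
The iterates $\mW_{i-k}$ and $\mW_{i-l}$ are $|k-l|$ steps apart, and $\frac1{d_4}\sum_{l=0}^{d_4-1}|k-l|\le\frac{d_4-1}{2}$ for $0\le k<d_4$. Therefore, $\limsup_i\rho_i\le\frac{d_4-1}{2}\delta$. Applying \eqref{eq:fact} to \eqref{eq:contract} and using $\|\mX_i-\mW_i\|_{L_2}\le\|\mZ_i\|_{L_2}+\rho_i$ and $\kappa\ge1$, we conclude that
\[
\limsup_{i\to\infty}\|\mX_i-\mW_i\|_{L_2}\le(2\kappa d_4+1)\,\frac{d_4-1}{2}\,\delta\le\kappa d_4^2\,\delta ,
\]
as claimed. \qed

\section{Proof of Proposition~\ref{prop:lms}}
\label{app:lms}

\paragraph{Step 1: three scalar recursions.}
By \eqref{eq:model}, $\mG_i=\mu\big(\ve_i-(\mW_i-\mX_i^\star)\va_i\big)\va_i^\top$. Since $\ve_i$ is centered and independent of $(\calF_i,\va_i)$,
\begin{equation}
\label{eq:G}
\E[\mG_i\mid\calF_i]=-\nu(\mW_i-\mX_i^\star),\qquad \|\mG_i\|_{L_2}^2=\nu\mu D\sigma_e^2+r_i,\qquad 0\le r_i\le\kappa\nu^2u_i ,
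\end{equation}
where $r_i=\mu^2\E\big[\|\va_i\|_2^2\,\|(\mW_i-\mX_i^\star)\va_i\|_2^2\big]$ is bounded using (iv) and \eqref{eq:fresh}. Let $z_i=\|\mX_i^\star\|_{L_2}^2$, $c_i=\E[\langle\mW_i,\mX_i^\star\rangle]$ and $w_i=\|\mW_i\|_{L_2}^2$. Since $\mQ_{i+1}$ is centered and independent of $(\mX_i^\star,\mW_{i+1})$, equations \eqref{eq:ar}, \eqref{eq:lms} and \eqref{eq:G} give
\begin{align}
z_{i+1}&=(1-\lambda)^2z_i+D\lambda^2\sigma_q^2,\label{eq:z}\\
c_{i+1}&=(1-\lambda)\big(c_i-\nu(c_i-z_i)\big)=(1-p)c_i+(p-\lambda)z_i,\label{eq:c}\\
w_{i+1}&=w_i-2\nu(w_i-c_i)+\nu\mu D\sigma_e^2+r_i.\label{eq:w}
\end{align}

\paragraph{Step 2: the drift term.}
By \eqref{eq:z}, $z_i$ converges to a finite limit $z$ with $\lambda z=D\lambda^2\sigma_q^2/(2-\lambda)$. This includes $\lambda=0$, where $z_i$ is constant. Since $p=1-(1-\lambda)(1-\nu)\in(0,1)$, \eqref{eq:c} and \eqref{eq:fact} give $c_i\to(1-\lambda/p)z$. Hence, $z_i-c_i\to\lambda z/p=\gamma$.

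\paragraph{Step 3: conclusion.}
We have $u_i=(w_i-c_i)+(z_i-c_i)$. By Step~2, it follows that $w_i-c_i=u_i-\gamma+o(1)$ and $w_{i+1}-w_i=u_{i+1}-u_i+o(1)$. Thus, \eqref{eq:w} becomes
\[
u_{i+1}=(1-2\nu)u_i+2\nu J+r_i+o(1).
\]
Recall that $\nu\le\kappa\nu\le\frac12$. Using $r_i\ge0$ and applying \eqref{eq:fact} to $-u_i$ with $\alpha=2\nu$, we get $\liminf_iu_i\ge J$. Using $r_i\le\kappa\nu^2u_i$ and applying \eqref{eq:fact} to $u_i$ with $\alpha=\nu(2-\kappa\nu)$, we get
\[
\limsup_{i\to\infty}u_i\le\frac{2J}{2-\kappa\nu}\le(1+\kappa\nu)J .
\]
Finally, \eqref{eq:G} and $\mu D\sigma_e^2\le2J$ give $\delta^2\le2\nu J+\kappa\nu^2(1+\kappa\nu)J\le4\nu J$. \qed

\section{Proofs of Theorems~\ref{thm:static} and~\ref{thm:tracking}}
\label{app:theorems}

\paragraph{Step 1: error of the SGD iterate.}
Let $\epsilon=3\kappa d_4^2\sqrt\nu$. By the triangle inequality and Propositions~\ref{prop:compare} and~\ref{prop:lms},
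\[
\limsup_{i\to\infty}\Big|\|\mX_i-\mX_i^\star\|_{L_2}-\sqrt J\Big|\le\kappa d_4^2\cdot2\sqrt{\nu J}+\big(\sqrt{1+\kappa\nu}-1\big)\sqrt J\le\epsilon\sqrt J .
\]
Since $|x^2-y^2|\le|x-y|(2y+|x-y|)$ for $x,y\ge0$, and $\nu\le\sqrt\nu$, this implies
\begin{equation}
\label{eq:relative}
\limsup_{i\to\infty}\Big|\E[\|\calX_i-\calX_i^\star\|_F^2]-J\Big|\le(2\epsilon+\epsilon^2)J\le15\kappa^2d_4^4\sqrt\nu\,J .
\end{equation}

\paragraph{Step 2: the leading terms.}
Let $\tau=D(\mu\sigma_e^2+\lambda^2\sigma_q^2/\nu)$. Since $p\ge\max\{\lambda,\nu\}$, we have $J\le\tau$ and
\[
0\le\frac{1}{(2-\lambda)p}-\frac{1}{2(\lambda+\nu)}=\frac{\lambda}{2p}\Big(\frac1{2-\lambda}+\frac{\nu}{\lambda+\nu}\Big)\le1 .
\]
Hence, $J$ differs from the sum of the two leading terms in \eqref{eq:tracking} by at most $D\lambda^2\sigma_q^2\le\nu\tau\le\sqrt\nu\,\tau$. Together with \eqref{eq:relative}, this bounds the left-hand side of \eqref{eq:tracking} by
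\[
16\kappa^2d_4^4\sqrt\nu\,\tau=16\kappa^2d_4^4D\sigma_a\sqrt\mu\Big(\sigma_e^2\mu+\frac{\lambda^2\sigma_q^2}{\sigma_a^2\mu}\Big).
\]
Theorem~\ref{thm:tracking} follows, and setting $\lambda=0$ in the last display gives Theorem~\ref{thm:static}. \qed

\end{document}
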